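\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\calY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Necessary Condition\\ for Max-Margin Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Max-Margin loss extends the support vector machine to structured outputs,
but it is seldom Fisher consistent. Nowak-Vila, Rudi and Bach showed that
consistency forces the discrete loss to be a distance in which any three
outputs have a median. In this paper, we prove their theorem by evaluating the
Max-Margin loss at two explicit score vectors. The proof covers every decoding,
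needs no convex duality or polyhedral geometry, and derives the symmetry of the
discrete loss, which was previously assumed. The same approach gives an
explicit consistent decoding for tree distances and determines when the argmax
decoding is consistent.
\end{abstract}

\section{INTRODUCTION}

A support vector machine is trained to give the observed label a higher score
than the competing label, by a fixed margin. When the output space $\calY$ is
larger, the margin required against a competitor $y'$ of the observed output
$y$ is set by a discrete loss $L(y,y')$ \citep{crammer,taskar,tsochantaridis}.
Penalizing the worst violation gives the Max-Margin loss of a score vector
$v\in\R^{\calY}$,
\begin{equation}\label{eq:loss}
  S(v,y)=\max_{y'\in\calY}\,\{L(y,y')+v_{y'}\}-v_y .
\end{equation}
One hopes that scores which are optimal for $S$ can be decoded into predictions
which are optimal for $L$. The main theorem of \citet[Theorem~2.1]{nowak} says
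that this is possible only if $L$ is a distance and, for any three outputs,
some output lies between each two of them. Their proof goes through the Bayes
risk of $S$, its Fenchel conjugate and the extreme points of a subdivision of
the simplex. None of these objects appears in the conclusion, which suggests
two questions:
\begin{itemize}
  \item[(i)] \emph{Can the condition be read directly from \eqref{eq:loss}?
  Can the output lying between three given ones be exhibited?}
  \item[(ii)] \emph{Does a direct argument also tell us which decodings are
  consistent?}
\end{itemize}
Our contributions are the following:
\begin{itemize}
  \item[-] We give a short, self-contained proof of the theorem. Its main step
  is to score each vertex of a triangle by the length of the opposite side. Any
  consistent decoding must map these scores to the required output.
  \item[-] As by-products, we reprove consistency for tree distances with an
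  explicit decoding, characterize consistency under the argmax decoding, and
  show that no decoding is consistent for the Hamming loss on three or more
  bits.
\end{itemize}
The whole proof of the main theorem is in Sections~\ref{sec:prelim}
and~\ref{sec:analysis}. The Appendix concerns only the by-products.

\section{MAX-MARGIN AND MAIN RESULTS}

We first fix the notion of consistency and review earlier work, and then state
the results.

\subsection{Max-Margin Learning}

\paragraph{Discrete losses.}
Throughout, $\calY$ is finite and $L:\calY\times\calY\to[0,\infty)$ satisfies
$L(y,y')=0$ exactly when $y=y'$. We call $L$ a \emph{distance} if it is also
symmetric and satisfies the triangle inequality. In that case, $z$ lies
\emph{between} $a$ and $b$ if $L(a,b)=L(a,z)+L(z,b)$. A \emph{median} of three
outputs is an output lying between each two of them. It need not be unique.

\paragraph{Fisher consistency.}
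Let $\Delta$ be the set of probability vectors on $\calY$, and let $e_y$ be the
point mass at $y$. For $q\in\Delta$, the minimizers of the two conditional
risks are
\[
  v^\star(q)=\argmin_{v\in\R^{\calY}}\sum_y q_y S(v,y),
  \qquad
  y^\star(q)=\argmin_{z\in\calY}\sum_y q_y L(z,y).
\]
A \emph{decoding} is any map $d:\R^{\calY}\to\calY$. The loss $S$ is
\emph{consistent to $L$ under $d$} if
\[
  v\in v^\star(q)\implies d(v)\in y^\star(q)\qquad\text{for all }q\in\Delta .
\]
An \emph{argmax decoding} is one with $d(v)\in\argmax_y v_y$ for all $v$, ties
being broken in any way. \citet{nowak} consider both argmax and general
decodings. A necessary condition for the latter applies to the former.

\paragraph{Related works on the necessary condition.}
Inconsistency for the multi-class 0-1 loss is classical \citep{liu}. For a
general symmetric $L$, \citet{nowak} write the Bayes risk of $S$ as a transport
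problem and compute its Fenchel conjugate. From the subgradients of the
conjugate they deduce that, under consistency, all extreme points of the sets
$\{q:y\in y^\star(q)\}$ have the form $\frac12(e_a+e_b)$. They conclude by
listing the possible configurations of these sets on a triangular face of
$\Delta$. We know of no other proof. We keep from it the distributions
$\frac12(e_a+e_b)$. We also keep the principle, standard in property
elicitation \citep{finocchiaro}, that $d(v)$ must be optimal for all the
distributions for which $v$ is optimal.

The construction closest to ours is due to \citet[Theorem~3.1]{fei}. They
\emph{assume} that three outputs $y_i$ have a median $z$ distinct from them,
give $y_i$ the score $-L(z,y_i)$, and give low scores to all other outputs. A
telescoping bound shows that this vector is optimal for the uniform
distribution on the triple, and so the argmax decoding fails. On the triple,
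our second score vector equals theirs up to an additive constant, and
\eqref{eq:pair} below is the two-term version of their bound. What we add is
that the vector can be written down without a median, and that its optimality
for each of the three pairs \emph{produces} one. \citet{fei} take $L$ to be a
distance from the start and quote the necessary condition without reproving it.

\subsection{Main Results}

\paragraph{The necessary condition.}
The following Theorem~\ref{th:main} is Theorem~2.1 of \citet{nowak}, without
their hypotheses that $L$ is symmetric and that $|\calY|>2$.

\begin{theorem}[Necessary condition for consistency]\label{th:main}
Suppose that $S$ is consistent to $L$ under some decoding. Then $L$ is a
distance, and for all $y_1,y_2,y_3\in\calY$ there is $z\in\calY$ such that
\[
  L(y_i,y_j)=L(y_i,z)+L(z,y_j),\qquad 1\le i<j\le 3 .
\]
\end{theorem}

\paragraph{Beyond the necessary condition.}
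The positive counterpart in \citet[Theorem~2.2]{nowak} concerns tree distances.
\citet{fei} showed that the argmax decoding is consistent on a tree only when
the tree is a path. They asked for an explicit decoding on the other trees and
for a classification beyond trees. The next two theorems provide these.

\begin{theorem}[Explicit decoding for trees]\label{th:tree}
Let $L$ be the path distance of a tree with vertex set $\calY$ and positive
edge lengths. Then $S$ is consistent to $L$ under every decoding satisfying
\[
  d(v)\in\argmin_{z\in\calY}\ \max_{y\in\calY}\,\{L(z,y)+v_y\}
  \qquad\text{for all }v .
\]
\end{theorem}

\begin{theorem}[Argmax decoding]\label{th:argmax}
Let $d$ be an argmax decoding. Then $S$ is consistent to $L$ under $d$ if and
only if $L$ is a distance and, of any three outputs, one lies between the other
two.
\end{theorem}

\citet{nowak} asked whether their necessary condition is sufficient.
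\citet{fei} gave a negative answer for the argmax decoding, with the three-bit
Hamming loss among their examples. For that loss, no other decoding helps.

\begin{proposition}[The condition is not sufficient]\label{prop:cube}
The Hamming distance on $\{0,1\}^M$, $M\ge3$, satisfies the conclusion of
Theorem~\ref{th:main}, but $S$ is not consistent to it under any decoding.
\end{proposition}

\section{PRELIMINARY RESULTS}\label{sec:prelim}

\paragraph{Tight pairs.}
Let $a,b\in\calY$, possibly equal. In \eqref{eq:loss}, take $y'=b$ for $S(v,a)$
and $y'=a$ for $S(v,b)$. The scores cancel in the sum, so that
\begin{equation}\label{eq:pair}
  S(v,a)+S(v,b)\ \ge\ L(a,b)+L(b,a)\qquad\text{for all }v .
\end{equation}
We say that the pair $(a,b)$ is \emph{tight} for $v$ if equality holds.

\begin{lemma}\label{lem:tight}
Suppose that $S$ is consistent to $L$ under $d$. If $(a,b)$ is tight for $v$,
then $d(v)$ minimizes $L(\cdot,a)+L(\cdot,b)$ over $\calY$.
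\end{lemma}

\begin{proof}
Let $q=\frac12(e_a+e_b)$. The left side of \eqref{eq:pair} is twice the
conditional risk of $v$ at $q$, and the right side does not depend on $v$.
Equality therefore gives $v\in v^\star(q)$, and hence $d(v)\in y^\star(q)$.
\end{proof}

\paragraph{Scores on a subset.}
We will specify $v$ by non-negative scores on a subset $A\subseteq\calY$, with
the convention that every other output has score $-\max L$. For $y\in A$ and
$y'\notin A$ we then have $L(y,y')+v_{y'}\le 0\le L(y,y)+v_y$. Thus, for
$y\in A$, \emph{the maximum defining $S(v,y)$ can be taken over $A$}.

\section{FISHER CONSISTENCY ANALYSIS}\label{sec:analysis}

We apply Lemma~\ref{lem:tight} to one score vector on two outputs and one on
three.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $S$ be consistent to $L$ under $d$.

\medskip\noindent\textbf{First part: $L$ is a distance.}
Let $a\neq b$, and on $A=\{a,b\}$ set $v_a=L(a,b)$ and $v_b=0$. Then
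\[
  S(v,a)=0,\qquad S(v,b)=L(b,a)+L(a,b),
\]
so both $(a,a)$ and $(a,b)$ are tight for $v$. By Lemma~\ref{lem:tight} for the
first pair, $d(v)$ minimizes $2L(\cdot,a)$, so $d(v)=a$. The lemma for the
second pair now reads
\begin{equation}\label{eq:triangle}
  L(a,b)=\min_{z\in\calY}\,\{L(z,a)+L(z,b)\}.
\end{equation}
Taking $z=b$ gives $L(a,b)\le L(b,a)$. As $a$ and $b$ are arbitrary, $L$ is
symmetric, and \eqref{eq:triangle} then gives the triangle inequality.

\medskip\noindent\textbf{Second part: medians exist.}
If two of $y_1,y_2,y_3$ coincide, take $z$ to be the repeated output.
Otherwise, write $L_{ij}=L(y_i,y_j)$, and on $A=\{y_1,y_2,y_3\}$ set
\begin{equation}\label{eq:opposite}
  v_{y_1}=L_{23},\qquad v_{y_2}=L_{13},\qquad v_{y_3}=L_{12}.
\end{equation}
Let $\{i,j,l\}=\{1,2,3\}$. In the maximum defining $S(v,y_i)$, the outputs
$y_j$ and $y_l$ both contribute $L_{ij}+L_{il}$. The output $y_i$ contributes
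$L_{jl}$, which is no larger by the triangle inequality. The same holds with
$i$ and $j$ exchanged, so
\[
  S(v,y_i)+S(v,y_j)
  =(L_{ij}+L_{il}-L_{jl})+(L_{ij}+L_{jl}-L_{il})=2L_{ij}.
\]
All three pairs are therefore tight for the same $v$. By Lemma~\ref{lem:tight}
and \eqref{eq:triangle}, the output $z=d(v)$ satisfies
$L(z,y_i)+L(z,y_j)=L_{ij}$ for all $i\ne j$.
\end{proof}

For the 0-1 loss, the vector \eqref{eq:opposite} is a three-way tie. It is
optimal for a fair coin on any two of the three labels, while no label is an
optimal prediction for all three coins. The scores \eqref{eq:opposite} adapt
this tie to a triangle with arbitrary sides.

\section{CONCLUSION AND FUTURE DIRECTIONS}

The necessary condition of \citet{nowak} follows from the inequality
\eqref{eq:pair} and two score vectors, and the median it asserts is the
decoding of \eqref{eq:opposite}. Consistency was used only at point masses and
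at uniform distributions on two outputs. The losses that admit a consistent
decoding include all tree distances, but not all distances with medians. It
would be useful to have a structural description of this class, together with
decodings that remain tractable when $\calY$ is exponentially large.

\clearpage
\appendix

\noindent\textbf{Outline.} Appendix~\ref{app:converse} proves a converse of
Lemma~\ref{lem:tight}. Appendix~\ref{app:decodings} proves
Theorems~\ref{th:tree} and~\ref{th:argmax} and Proposition~\ref{prop:cube}.
Nothing here is used for Theorem~\ref{th:main}.

\section{A CONVERSE FOR TIGHT PAIRS}\label{app:converse}

The following Lemma~\ref{lem:converse} reduces consistency to a check on tight
pairs. The matrix $Q$ in its proof is an optimal transport plan of the kind
used by \citet{nowak} and \citet{fei}.

\begin{lemma}\label{lem:converse}
Let $L$ be a distance. Suppose that $d(v)$ lies between $a$ and $b$ whenever
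$(a,b)$ is tight for $v$. Then $S$ is consistent to $L$ under $d$.
\end{lemma}

\begin{proof}
Let $v\in v^\star(q)$, so that $0$ is a subgradient at $v$ of
$R=\sum_a q_aS(\cdot,a)$. We use two standard rules \citep{rockafellar}:
subdifferentials of finite convex functions add, and the subdifferential of a
maximum of finitely many affine functions is the convex hull of the gradients
of those attaining the maximum. They give numbers $Q_{ab}\ge0$ with
\[
  \sum_b Q_{ab}=q_a,\qquad \sum_{a,b}Q_{ab}(e_b-e_a)=0,
\]
such that $S(v,a)=L(a,b)+v_b-v_a$ whenever $Q_{ab}>0$. Both marginals of $Q$
thus equal $q$, and $R(v)=\sum_{a,b}Q_{ab}L(a,b)$. It follows that
\[
  \sum_{a,b}Q_{ab}\,\big[S(v,a)+S(v,b)-2L(a,b)\big]=2R(v)-2R(v)=0 .
\]
Each bracket is non-negative by \eqref{eq:pair}, so every pair with $Q_{ab}>0$
is tight. Finally, for all $z\in\calY$,
\[
  2\sum_y q_yL(z,y)=\sum_{a,b}Q_{ab}\,\big[L(z,a)+L(z,b)\big].
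\]
By the hypothesis and the triangle inequality, $z=d(v)$ minimizes every term on
the right. Hence $d(v)\in y^\star(q)$.
\end{proof}

\section{RESULTS ON DECODINGS}\label{app:decodings}

Finding one point between the two members of each of several pairs is the
subject of the \emph{pairing property} in metric graph theory. That property is
known for trees \citep{gerstel} and for cube-free median graphs; see
\citet[Section~4]{beneteau}. The contrast below between trees and the cube
parallels these results, although we do not use them.

If $(a,b)$ is tight for $v$, both bounds that were added to obtain
\eqref{eq:pair} are equalities. For a distance $L$, this means that for all
$y\in\calY$,
\begin{equation}\label{eq:active}
  L(a,y)+v_y\le L(a,b)+v_b,\qquad L(b,y)+v_y\le L(a,b)+v_a .
\end{equation}

\subsection{Tree Distances}

\begin{proof}[Proof of Theorem~\ref{th:tree}]
Fix $v$ and put $u(x)=\max_y\{L(x,y)+v_y\}$, so that $z=d(v)$ minimizes $u$.
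Let $(a,b)$ be tight for $v$, let $m$ be the vertex of the path $[a,b]$ nearest
to $z$, and let $y$ attain the maximum in $u(m)$. In a tree,
$[a,b]\subseteq[a,y]\cup[b,y]$. After exchanging $a$ and $b$ if necessary, we
may therefore assume that $m\in[a,y]$. By \eqref{eq:active},
\[
  u(m)=L(a,y)+v_y-L(a,m)\le L(a,b)+v_b-L(a,m)=L(m,b)+v_b .
\]
Since $m$ also lies on $[z,b]$,
\[
  u(z)\ge L(z,b)+v_b=L(z,m)+L(m,b)+v_b\ge L(z,m)+u(m).
\]
As $z$ minimizes $u$, we get $z=m$. Thus $z$ lies between $a$ and $b$, and
Lemma~\ref{lem:converse} applies.
\end{proof}

\subsection{Argmax Decoding}

\begin{proof}[Proof of Theorem~\ref{th:argmax}]
Suppose that $S$ is consistent under $d$. Then $L$ is a distance, and the
decoding of the vector \eqref{eq:opposite} is a median of the distinct outputs
$y_1,y_2,y_3$. That vector is positive on the triple and negative elsewhere, so
this median belongs to the triple. Triples with a repeated output satisfy the
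condition trivially.

Conversely, assume the condition on $L$. Let $(a,b)$ be tight for $v$ and let
$z=d(v)$. Since $v_z\ge\max(v_a,v_b)$, taking $y=z$ in \eqref{eq:active} shows
that $L(a,b)$ is a largest distance among $a,b,z$. By the condition, a largest
distance in a triple is the sum of the other two. Thus $z$ lies between $a$ and
$b$, and Lemma~\ref{lem:converse} applies.
\end{proof}

\subsection{Hamming Loss}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Here $L$ counts the coordinates in which two words differ, and the
coordinate-wise majority of three words is a median. Let $A$ consist of the
words $000$, $011$, $101$, $110$, each followed by $M-3$ zeros, and set $v=0$
on $A$. Distinct words of $A$ are at distance $2$, so $S(v,a)=2$ for $a\in A$,
and every pair of distinct words of $A$ is tight.

If $S$ were consistent under $d$, then by Lemma~\ref{lem:tight} the word
$z=d(v)$ would satisfy $L(z,a)+L(z,b)=2$ for all these pairs. Splitting $A$
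into two pairs gives $\sum_{a\in A}L(z,a)=4$. But in each of the first three
coordinates, $z$ differs from exactly two words of $A$. The sum is therefore at
least $6$, a contradiction.
\end{proof}

\end{document}
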